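\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\osc}{osc}

\title{Thermal Runaway by Overcooling\\ in Nonlocal Thermistor Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether stronger boundary cooling protects a nonlocal thermistor whose conductivity increases with the temperature. An insulated device with uniform initial temperature never blows up. We show that a cooled one can. In the disc, given the current and a constant heat transfer coefficient, we construct an entire convex conductivity for which the solution starting from zero blows up in finite time. In a ball of dimension $N\ge3$, for every convex conductivity that is steep enough at the working temperature, all radially nonincreasing solutions blow up under every spatially uniform control that stays above a threshold. For the exponential law we prove that weak cooling is safe from zero initial temperature, and in these balls we find the exact critical current for radially nonincreasing solutions, which decreases as the cooling improves. In the same balls, for large current, long horizons and high Lipschitz truncations of this law, the controls that minimize the cost of Sidi Ammi and Torres produce arbitrarily high peak temperatures.
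\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain with outer normal $\nu$. This paper concerns the nonlocal thermistor problem
\begin{equation}\label{eq}
\begin{gathered}
u_t-\Delta u=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}\quad\text{in }\Omega\times(0,T),\\
\partial_\nu u=-\beta u\quad\text{on }\partial\Omega\times(0,T),\qquad u(0)=u_0 .
\end{gathered}
\end{equation}
For $N=2$, the unknown $u$ is the temperature in the cross-section of a conductor carrying a fixed total current $\sqrt\lambda$. The function $f$ is the electrical conductivity and $\beta\ge0$ is the heat transfer coefficient (Lacey 1995; Hewitt, Lacey and Todd 2015). Sidi Ammi and Torres (2012) took $\beta$ as a control, in any dimension and for Lipschitz $f$. Their cost weighs the mean temperature against the price of cooling, since poor heat transfer makes the device run hot. We ask the opposite question: \emph{can a thermistor be destroyed by cooling it too well?}

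Most of what is known about blow-up for \eqref{eq} concerns decreasing $f$. In that case a comparison principle holds, and cooling always helps (Lacey 1995; Tzanetis 2002; Liu, Liang and Li 2008). For increasing $f$ comparison fails, but the total power is bounded and falls as the device heats up. Fixing the current is therefore the usual protection against runaway. For $f(s)=e^s$ in the disc, the solution is global and tends to a steady state (Bebernes and Lacey 1997). Hewitt, Lacey and Todd (2015) rely on this in their model of flash sintering, and they note that a large $\beta$ produces large temperature differences. The constriction of an electric arc by external cooling, known as the thermal pinch, is a related physical effect.

Singularities are known for several neighbouring equations. Wolansky (2004) studies the exponential law with the first power of the integral in the denominator. Kavallaris and Suzuki (2016) obtain blow-up from spiky data for a nonlocal Neumann problem with $N\ge3$. Kavallaris, Lacey and Nikolopoulos (2016) prove quenching of radial solutions of a nonlocal MEMS equation, which is a gradient flow, in a regime without steady states. Dirichlet steady states for the exponential law with $N\ge3$ were studied by Miyasita (2007). We know of no earlier proof that cooling causes blow-up in \eqref{eq}. Two of our results, Theorems~\ref{thm:ball} and~\ref{thm:disc}, concern cases with neither a comparison principle nor a known Lyapunov functional.

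The mechanism is simple. Cooling lowers the conductivity near the wall, so the current moves to a smaller and hotter core. The core dissipates less power, its surroundings cool further, and it contracts again.

\section{Outline of the paper and hypotheses}

We keep the control problem of Sidi Ammi and Torres (2012).

\smallskip
(i) The admissible controls form the set $U_M=\{\beta\in L^\infty(\partial\Omega\times(0,T)):m\le\beta\le M\}$, where $m>0$.

(ii) The cost is $J(\beta)=\int_0^T\!\int_\Omega u+\int_0^T\!\int_{\partial\Omega}\beta^2$.
\smallskip

Section~\ref{sec:weak} shows that weak cooling is safe for the exponential law. Section~\ref{sec:ball} proves blow-up in balls of dimension $N\ge3$ and computes the critical current. Section~\ref{sec:disc} treats the disc by an independent argument. In Section~\ref{sec:opt} we return to $J$, and Section~\ref{sec:ex} gives an explicit example.

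Write $B_r=\{|x|<r\}$, $B=B_1$ and $\sigma=|\partial B|$. The first hypothesis below holds throughout, and the other two hold where stated.

\smallskip
(H1) $f\in C^1([0,\infty))$ is positive, nondecreasing and convex.

(H2) $\Omega=B$, and $u_0\in C(\overline B)$ is nonnegative, radial and nonincreasing in $r=|x|$.

(H3) $\beta=\beta(t)$ is nonnegative, bounded and measurable.
\smallskip

The conductance, the squared field and the total power are
\[
S(t)=\int_\Omega f(u)\,dx,\qquad \mu=\frac{\lambda}{S^2},\qquad P=\int_\Omega\mu f(u)\,dx=\frac\lambda S\le\frac{\lambda}{|\Omega|f(0)} .
\]
The Neumann heat kernel $G$ has mass one and satisfies the standard bounds
\begin{equation}\label{G}
0\le G\le C(1+t^{-N/2}),\quad \int_{\partial\Omega}G(t,x,\cdot)\le C(1+t^{-1/2}),\quad \Big|G-\frac1{|\Omega|}\Big|\le Ce^{-ct}\ \ (t\ge1).
\end{equation}
A solution is a continuous function that satisfies Duhamel's formula for $G$, with interior source $\mu f(u)$ and boundary source $-\beta u$. The contraction principle gives a unique solution on a maximal interval $[0,T_{\max})$. It is a nonnegative weak solution, and it is unbounded if $T_{\max}<\infty$. Under (H2) and (H3) it stays radial and nonincreasing. Indeed, for smooth data $u_r$ solves a linear parabolic equation and is nonpositive on the parabolic boundary, and the general case follows by approximation.

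If $\beta=0$ and $u_0$ is constant, then $u'=\lambda/(|\Omega|^2f(u))$ is bounded, so $T_{\max}=\infty$. If $N=1$, then $T_{\max}=\infty$ for every control, by \eqref{G} and the bound on $P$.

We need three elementary inequalities in $B$. None requires $u$ to be symmetric. Testing with $1-|x|^2$ gives
\begin{equation}\label{test}
\frac d{dt}\int_Bu\,(1-|x|^2)\ge-2N\|u\|_1+\mu\int_Bf(u)(1-|x|^2).
\end{equation}
If $N\ge3$ and $\beta\ge m$ with $0<m\le1$, testing with $1+\frac m2(1-|x|^2)$ gives
\begin{equation}\label{mass}
\|u(t)\|_1\le\tfrac32e^{-2m(t-s)}\|u(s)\|_1+\tfrac32\int_s^te^{-2m(t-\tau)}P(\tau)\,d\tau .
\end{equation}
The Dirichlet heat semigroup of $B$ satisfies, for $0<r\le1$,
\begin{equation}\label{exit}
e^{t\Delta_D}\mathbf 1_{B_r}\ge1-2Ne^{-r^2/(16Nt)}\quad\text{on }B_{r/2}.
\end{equation}
This is the Gaussian bound for the exit of Brownian motion from a cube of half-side $r/(2\sqrt N)$.

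Here $\|\cdot\|_q$ is the $L^q$ norm. For constant $\beta$ we put $\|v\|_*^2=\int_\Omega|\nabla v|^2+\beta\int_{\partial\Omega}v^2$, and $e^{t\Delta_\beta}$ is the Robin heat semigroup. The positive constants $c$ and $C$ may change from line to line.

\section{Global existence under weak cooling}\label{sec:weak}

\begin{theorem}\label{thm:weak}
Let $f(s)=e^s$ and $u_0=0$. There are $c_0,C_0>0$, depending only on $\Omega$, with the following property. If $\lambda\ge e$, $0<m\le\beta(x,t)\le M\le1$ and
\[
M\big(\log^2\lambda+\log(1/m)\big)\le c_0,
\]
then $T_{\max}=\infty$ and $u\le\log(\lambda/m)+C_0$.
\end{theorem}

\begin{proof}
By \eqref{G} there is $C_1=C_1(\Omega)$ such that
\begin{equation}\label{osc}
\osc u(t)\le\osc u(s)+C_1\sup_{[s,t]}\big(\|\mu e^u\|_\infty+M\|u\|_\infty\big).
\end{equation}
Put $\delta=1/(4eC_1)$, $T_1=4/\delta$ and $\ell=\lambda/|\Omega|^2$.

Let $y'=\mu e^y$, $y(0)=0$, and $z=y-u$. Then $z\ge0$, $z_t-\Delta z\le y'z$ and $\partial_\nu z\le My$. As long as $z\le1/2$ we have $\ell\le(e^y)'\le e\ell$, and so $1+\ell t\le e^y\le e(1+\ell t)$. For such times $t\le T_1$, Duhamel's formula for $e^{-y}z$ gives
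\[
z\le CM(\log\lambda)(1+\ell t)\int_0^t\frac{ds}{(1+\ell s)\sqrt{t-s}}\le CM\log^2\lambda\le\frac14
\]
if $c_0$ is small. Hence the solution exists up to $T_1$. If $\bar u$ denotes its mean, then $\osc u\le1/4$, $\ell e^{-\bar u}\le\delta/2$ and $\bar u\le\log\lambda+C$ at time $T_1$.

Put $H=\log(\lambda/m)+C_0$. Consider the largest interval starting at $T_1$ on which $\osc u\le1$, $\ell e^{-\bar u}\le\delta$ and $\bar u\le H-1$. There $|\Omega|e^{\bar u}\le S\le|\Omega|e^{\bar u+1}$, so $\mu e^u\le e\delta$ and
\[
\ell e^{-\bar u-1}-CMH\le\bar u'\le\ell e^{-\bar u}-cm(\bar u-1).
\]
Choose $C_0$ large. Then $\bar u'<0$ when $\bar u\ge H-2$, so $\bar u\le H-2$. Next choose $c_0$ small, which makes $MH$ small. Then $\bar u'>0$ when $\ell e^{-\bar u}\ge\delta/2$, so $\ell e^{-\bar u}\le\delta/2$. Also \eqref{osc} gives $\osc u\le3/4$. All three bounds improve, so the interval is $[T_1,\infty)$.
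\end{proof}

\section{Blow-up under strong cooling}\label{sec:ball}

In this section $N\ge3$. Fix $L_0=8\sigma$ and $\Lambda=(N+2)(2N+1)L_0(|B|+L_0)$. The \emph{working temperature} $\theta>0$ is defined by $\Lambda\theta f(\theta)=\lambda$.

\begin{theorem}\label{thm:ball}
Let $N\ge3$ and assume (H1)--(H3). There are $p_0$ and $C_N$, depending only on $N$, with the following property. Suppose that $p\ge p_0$ and
\begin{equation}\label{steep}
sf'(s)\ge pf(s)
\end{equation}
for $s\ge\theta$. If $\beta\ge m$, where $C_N(\log p)/p\le m\le1$, then
\[
T_{\max}\le\frac{C_N}m\log\Big(2+\frac{\|u_0\|_1}\theta\Big).
\]
\end{theorem}

For fixed $m$ and large $\lambda$, this covers every $f$ in (H1) with $sf'(s)/f(s)\to\infty$, and also $(1+s)^q$ for large $q$. For $f(s)=e^s$ we may take $p=\theta\sim\log\lambda$. Thus, from $u_0=0$, a constant control $\beta=c/\log^2\lambda$ gives a bounded solution, whereas every control $\beta(t)\ge C\log\log\lambda/\log\lambda$ gives blow-up.

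The proof takes three lemmas. Up to its end, $c$ and $C$ depend only on $N$.

\subsection{A priori estimates of the power}

The first lemma uses convexity in the spirit of Kaplan (1963), together with the feedback $\mu=\lambda/S^2$.

\begin{lemma}\label{lem:lin}
Suppose that $f(s)\ge\kappa(s-b)$ for all $s\ge0$, with $\kappa>0$ and $b\ge0$. Let $t+\tau<T_{\max}$ and $Q=\kappa\int_B(e^{\tau\Delta_D}u(t)-b)_+>0$. Then
\[
\int_t^{t+\tau}\frac{ds}{S^2}\le\frac1{2\kappa\lambda}\log\Big(1+\frac{2\kappa\lambda\tau}{Q^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $A(s)=\kappa\int_t^s\mu$. The function $Z=b+e^{-A}(u-b)$ is a nonnegative supersolution of the heat equation, so $Z(s)\ge e^{(s-t)\Delta_D}u(t)$. The quantity $\int_B(w-b)_+$ is nonincreasing along the Dirichlet heat flow. Hence $S\ge\kappa e^A\int_B(Z-b)_+\ge e^AQ$ on $[t,t+\tau]$. This gives $(e^{2A})'\le2\kappa\lambda/Q^2$, and we integrate.
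\end{proof}

For $j\ge0$, define a radius, a temperature and a conductance by
\[
\rho_j=2^{-j},\qquad\Lambda\theta_jf(\theta_j)=\lambda\rho_j^{2-2N},\qquad S_j=\rho_j^Nf(\theta_j).
\]
Then $\theta_0=\theta$ and $\lambda/S_j=\Lambda\theta_j\rho_j^{N-2}$. If \eqref{steep} holds on $[\theta_j,\theta_{j+1}]$ and $p_0$ is large, then $1\le\theta_{j+1}/\theta_j\le2^{(2N-2)/(p+1)}\le4/3$. Therefore
\begin{equation}\label{ratio}
\tfrac32S_j\le S_{j+1}\le2^NS_j .
\end{equation}
We express that little current flows outside $B_{\rho_j}$ by the condition
\begin{equation}\label{outer}
\int_{B\setminus B_{\rho_j}}f(u(t))\,dx\le2|B|S_j .
\end{equation}
It always holds for $j=0$. The conductance need not be monotone in time, but a large value of it is soon renewed.

\begin{lemma}\label{lem:renew}
There is $c_*=c_*(N)\in(0,1)$ with the following property. Assume \eqref{steep} on $[\theta_j,\infty)$ with $p\ge p_0$, and let $L_0\le L\le L_*:=c_*p/\log p$. Suppose that $t+1<T_{\max}$, that \eqref{outer} holds, and that $S(t)\ge LS_j$. Then there is $t'\in(t,t+\rho_j^2/\log p]$ such that
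\[
S(t')\ge2^NLS_j,\qquad\int_t^{t'}P\le(t'-t)\frac\lambda{LS_j}.
\]
For fixed data and $j$, the step $t'-t$ is bounded below as long as $\|u(t)\|_\infty$ is bounded.
\end{lemma}

\begin{proof}
We have $\int_{B_{\rho_j}}f(u(t))\ge LS_j/2$. Put $X(\xi)=\frac L{8\sigma}\xi^{1/2-N}\ge1$ for $0<\xi\le1$. The integral of $X(|x|/\rho_j)f(\theta_j)$ over $B_{\rho_j}$ is $LS_j/4$. So there is $r=\xi\rho_j$ with
\begin{equation}\label{pick}
f(u(r,t))\ge X(\xi)f(\theta_j).
\end{equation}
Define $\alpha\ge\theta_j$ by $f(\alpha)=Xf(\theta_j)$. Then $u(t)\ge\alpha$ on $B_r$, and \eqref{steep} gives $\alpha\le X^{1/p}\theta_j$ and $q:=\alpha f'(\alpha)/f(\alpha)\ge p$.

Apply Lemma~\ref{lem:lin} to the tangent line at $\alpha$, that is, with $\kappa=f'(\alpha)$ and $b=\alpha(1-1/q)$. Take $\tau=r^2/(32N\log q)$. By \eqref{exit}, on $B_{r/2}$ we have $e^{\tau\Delta_D}u(t)\ge\alpha(1-2N/q^2)\ge\alpha(1-\frac1{2q})$. Thus $Q\ge\frac12|B_{r/2}|f(\alpha)=c\xi^{1/2}LS_j$, and
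\begin{equation}\label{avg}
\frac1\tau\int_t^{t+\tau}\Big(\frac{LS_j}S\Big)^2ds\le\frac1w\log\Big(1+\frac{Cw}\xi\Big),\qquad w=\frac{2\kappa\lambda\tau}{(LS_j)^2}.
\end{equation}
Since $L\le p$ and $(N-\frac12)(1-\frac1p)\ge\frac94$,
\[
w=\frac\Lambda{16N}\,\frac q{\log q}\,\frac{\theta_j}\alpha\,\frac{X\xi^2}{L^2}\ge c\,\frac p{\log p}\,\frac{X^{1-1/p}\xi^2}{L^2}\ge\frac c{c_*}\,\xi^{-1/4}.
\]
For small $c_*$, the right side of \eqref{avg} is therefore at most $w^{-1}\log(1+Cw^5)\le\frac124^{-N}$. It follows that $S(t')\ge2^NLS_j$ for some $t'\in[t+\tau/2,t+\tau]$, and that $\int_t^{t'}(LS_j/S)^2\le t'-t$. The Cauchy--Schwarz inequality gives the bound on $\int P$. Finally, a bound on $\|u(t)\|_\infty$ bounds $\xi$ below and $q$ above.
\end{proof}

We can iterate the lemma with fixed $j$ and $L$, as long as \eqref{outer} holds and $t+1<T_{\max}$. This gives a locally finite sequence of \emph{renewal times of level $j$}, with gaps at most $\rho_j^2$. On every interval $I$ that they cover,
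\begin{equation}\label{chain}
\int_IP\le(|I|+2\rho_j^2)\frac\lambda{LS_j}.
\end{equation}

\subsection{Contraction of the core}

The next lemma uses no lower bound on $\beta$. Once the collapse has started, even perfect insulation cannot stop it. In this it resembles the small-energy blow-up of Chen and Ding (1990) for harmonic maps.

\begin{lemma}\label{lem:collapse}
There are $L_1\ge L_0$ and $\eta>0$, depending only on $N$, with the following property. Assume \eqref{steep} on $[\theta_i,\infty)$ with $p\ge p_0$. Let $t_i+6<T_{\max}$, let \eqref{outer} hold with $j=i$ on $[t_i,t_i+5]$, and let
\[
S(t_i)\ge L_1S_i,\qquad\|u(t_i)\|_1\le\eta\theta_i .
\]
Then, for every $k\ge i$,
\begin{equation}\label{small}
\int_{t_i+4}^{t_i+5}P\le\frac{3\lambda}{L_1S_k}.
\end{equation}
Since $S_k\to\infty$ and $P>0$, these hypotheses cannot all hold.
\end{lemma}

\begin{proof}
Once $L_1$ is chosen, we take $p_0$ so large that $L_*\ge L_1$. Put $\delta_j=2^{i-j}\ge\rho_j$. We construct times $t_j$ such that $S(t_j)\ge L_1S_j$ and \eqref{outer} holds on $[t_j,t_i+5]$. Given $t_j$, let $t_{j+1}\in[t_j+\delta_j,t_j+2\delta_j]$ be a renewal time of level $j$, with $L=L_1$. Then $t_{j+1}\le t_i+4$, and $S(t_{j+1})\ge L_1S_{j+1}$ by \eqref{ratio}.

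Let $t\in[t_{j+1},t_i+5]$. The value $u(\rho_{j+1},t)$ is at most the mean of $u(t)$ over $B_{\rho_{j+1}}$. Dropping the boundary term in Duhamel's formula and using \eqref{G}, we get
\[
u(\rho_{j+1},t)\le C\eta\theta_i+C\int_{t_i}^t\frac{P(s)\,ds}{(t-s+\rho_j^2)^{N/2}} .
\]
Cut $[t_j,t]$ into intervals of length $\rho_j^2$. By \eqref{chain}, this part of the integral is at most
\[
\frac{C\lambda}{L_1S_j}\rho_j^{2-N}\sum_{n\ge1}n^{-N/2}\le\frac{C\theta_j}{L_1}.
\]
On $[t_l,t_{l+1}]$ with $i\le l<j$, we have $t-s\ge\delta_{l+1}$. This part is therefore at most
\[
\frac{C\lambda}{L_1S_l}\delta_l^{1-N/2}\le\frac{C\theta_j}{L_1}\rho_l^{N/2-1},
\]
which is summable in $l$ because $N\ge3$. Altogether $u(\rho_{j+1},t)\le C(\eta+1/L_1)\theta_j\le\theta_j$ for suitable $\eta$ and $L_1$. Hence
\[
\int_{B\setminus B_{\rho_{j+1}}}f(u(t))\le3|B|S_j\le2|B|S_{j+1}.
\]
This completes the induction, and \eqref{chain} at level $k$ gives \eqref{small}.
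\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

We may assume $T_{\max}>3$. Since $f(s)/s$ is nondecreasing for $s\ge\theta$,
\begin{equation}\label{L1}
\|u\|_1\le\theta\,(|B|+S/S_0).
\end{equation}
Suppose that $S<L_0S_0$ on $[0,1]$, so that $P>\Lambda\theta/L_0$ there. Both $f(u)$ and $1-|x|^2$ are nonincreasing in $r$. By Chebyshev's integral inequality, the last term of \eqref{test} is at least $2P/(N+2)$. Integrating \eqref{test} and using \eqref{L1}, we get $(2N+1)(|B|+L_0)\ge2\Lambda/((N+2)L_0)$. This contradicts the choice of $\Lambda$.

So $S\ge L_0S_0$ at some time in $[0,1]$. Apply Lemma~\ref{lem:renew} with $j=0$ and $L=L_0,2^NL_0,\dots$ in turn. After at most $\log p$ steps we reach a time $s_0\le2$ with $S(s_0)\ge L_*S_0$. From then on we use renewal times of level $0$ with $L=L_*$.

We have $\frac d{dt}\|u\|_1\le P$, and by \eqref{L1}, $P\le\Lambda\theta$ whenever $\|u\|_1\ge(|B|+1)\theta$. Hence $\|u(s_0)\|_1\le\|u_0\|_1+C\theta$. Now \eqref{mass} and \eqref{chain} give
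\begin{equation}\label{cool}
\|u(t)\|_1\le Ce^{-2mt}(\|u_0\|_1+\theta)+\frac{C\theta}{mL_*}\le\frac{\eta\theta}4\qquad(T_1\le t<T_{\max}-1),
\end{equation}
provided that $C_N$ is large and $T_1=\frac Cm\log(2+\|u_0\|_1/\theta)\ge2$. If $T_{\max}>T_1+7$, a renewal time in $[T_1,T_1+1]$ satisfies all the hypotheses of Lemma~\ref{lem:collapse} with $i=0$. This is impossible. \qed

\subsection{Particular case: the exponential law with constant cooling}

Let $W$ solve $W''+\frac{N-1}rW'+e^W=0$ with $W(0)=W'(0)=0$, and put
\[
\lambda^*(\beta)=\sigma^2\sup_{r>0}\,W'(r)^2\exp\big(-W(r)-rW'(r)/\beta\big).
\]

\begin{theorem}\label{thm:crit}
Let $N\ge3$, $\Omega=B$, $f(s)=e^s$, and let $\beta>0$ be constant. If $\lambda<\lambda^*(\beta)$, there is a classical steady state satisfying (H2). If $\lambda>\lambda^*(\beta)$, every solution with data as in (H2) blows up in finite time. The function $\lambda^*$ is finite and strictly decreasing, and $\beta\log\lambda^*(\beta)\to\sup_r(-rW'(r))$ as $\beta\to0$.
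\end{theorem}

\begin{proof}
We first recall the phase plane of Joseph and Lundgren (1973); for singular solutions see also Mignot and Puel (1988). Let $v\in H^1(B)$ be a radial nonincreasing weak solution of $-\Delta v=\mu e^v$, with $\mu>0$ and $e^v\in L^1$. Put $x=-rv'$ and $y=\mu r^2e^v$, and let a dot denote $r\,d/dr$. Then
\[
x=r^{2-N}\int_0^r\rho^{N-3}y\,d\rho,\qquad\dot x=y-(N-2)x,\qquad\dot y=(2-x)y .
\]
The function $H=\frac12(x-2)^2+y-2(N-2)\log y$ satisfies $\dot H=-(N-2)(x-2)^2$. Its minimum is at the equilibrium $z_*=(2,2N-4)$. By LaSalle's principle, the orbit $\Gamma$ generated by $W$ runs from $(0,0)$ to $z_*$.

Since $v$ is nonincreasing, $(e^{-v})'\ge\mu r/N$. So $y\le2N$, and $x$ is bounded. If $H$ stays bounded as $r\to0$, the orbit tends backward to $z_*$, and it is then constant because $\dot H\le0$. Otherwise $y\to0$, hence $x\to0$, and then $x,y=O(r)$. In that case $v$ is bounded and is a rescaling of $W$. In both cases $(x,y)\in\Gamma\cup\{z_*\}$.

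At $r=1$ we have $\mu\int_Be^v=\sigma x$. The conditions $v'(1)=-\beta v(1)$ and $\lambda=\mu(\int_Be^v)^2$ therefore become
\[
v(1)=x/\beta,\qquad\lambda=\sigma^2x^2y^{-1}e^{x/\beta}.
\]
Conversely, each point of $\Gamma$ gives a classical steady state for this $\lambda$. The last expression tends to $0$ at the start of $\Gamma$, and it attains its maximum $\lambda^*(\beta)$ on $\Gamma\cup\{z_*\}$, where $x>0$ and both $x$ and $x^2/y$ are bounded. This proves every claim except blow-up. It also excludes such weak steady states when $\lambda>\lambda^*(\beta)$.

Let $\lambda>\lambda^*(\beta)$ and suppose that $u$ is global. The energy $E=\frac12\|u\|_*^2+P$ is positive and satisfies $E'=-\|u_t\|_2^2$. Suppose that $\{t\ge1:S(t)\le L\}$ has infinite measure for some $L$. Then it contains times $t_n\to\infty$ with $\|u_t(t_n)\|_2\to0$. The functions $u(t_n)$ are bounded in $H^1$, and testing the equation with them bounds $\int_Bu(t_n)e^{u(t_n)}$. So the $e^{u(t_n)}$ are equi-integrable, and a subsequence of $u(t_n)$ converges to a weak steady state. This has been excluded.

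Hence all these sets have finite measure, and $\int_t^{t+1}P\to0$. By \eqref{mass}, $\|u(t)\|_1\to0$. By radial monotonicity, $u\to0$ uniformly away from the origin. Fix $i$ with $\theta_i\ge p_0$ and $S_i\ge1$. Then \eqref{steep} holds on $[\theta_i,\infty)$ with $p=\theta_i$, and \eqref{outer} holds with $j=i$ for all large $t$. There are arbitrarily large times with $S\ge L_1S_i$. This contradicts Lemma~\ref{lem:collapse}.
\end{proof}

\section{Blow-up in the disc}\label{sec:disc}

Theorem~\ref{thm:ball} is false for $N=2$, as the exponential law shows. Even so, fixing the current does not prevent blow-up in this dimension.

\begin{theorem}\label{thm:disc}
Let $N=2$, $\Omega=B$ and $u_0=0$, and let $\lambda$, $\beta$ and $T$ be positive constants. There are $a_k,b_k>0$ such that
\[
f(s)=e^s+\sum_{k\ge0}e^{a_k(s-b_k)}
\]
is an entire function and the solution of \eqref{eq} has $T_{\max}\le T$. With the same $f$, $\lambda$ and $u_0$, the solution for $\beta=0$ is global.
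\end{theorem}

The proof rests on a reflection effect. When the centre reaches a temperature $b$ at which the conductivity rises abruptly, the current moves into a thin filament and the power almost vanishes. The surroundings then cool below $b$, and the filament rises above $b$ by at least about the same amount.

\subsection{The effect of one steep term}

\begin{lemma}\label{lem:wall}
In the setting of Theorem~\ref{thm:disc}, let $v$ be the solution for a smooth law $f_0$ satisfying (H1). Suppose that $v(0,\cdot)$ first reaches $b>0$ at time $t_0$, and that $v_t(0,t_0)>0$. Put $\bar v(t)=v(t)$ for $t\le t_0$ and $\bar v(t)=e^{(t-t_0)\Delta_\beta}v(t_0)$ for $t\ge t_0$. Let
\[
T'>t_0,\qquad b<b'<2b-\bar v(0,T').
\]
For large $a$, the solution $u$ for the law $f_0(s)+e^{a(s-b)}$ first reaches $b'$ at a time $T_a<T'$. Moreover $\sup_{t\le T_a}\|u(t)-\bar v(t)\|_1\to0$ as $a\to\infty$.
\end{lemma}

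\begin{proof}
Let $T_a$ be the first time at which $u(0,t)=b'$, or $T'$ if that is earlier. We work on $[0,T_a]$, where $u$ is classical and $u\le b'$. Constants are independent of $a$, limits are taken as $a\to\infty$, and $\varepsilon=(\log a)/a$. By continuous dependence, $u\to v$ uniformly on compact subintervals of $[0,t_0)$.

\emph{Step 1: splitting.} Let $h$ solve $h_t=\Delta h+\mu f_0(h)$ with the Robin condition and zero initial value. Here $\mu$ is the coefficient determined by $u$, so $0\le h\le u$ and $\mu\le C$. The source is bounded, so $h(t)$, and with it the source, is bounded in $C^{1/2}(\overline B)$. The standard estimate $\|\Delta e^{t\Delta_\beta}\phi\|_{C^{1/4}}\le Ct^{-7/8}\|\phi\|_{C^{1/2}}$ (Lunardi 1995) shows that $\Delta h(t)$ and $h_t(t)$ are bounded in $C^{1/4}(\overline B)$.

The function $y=-h_r/r$ solves $y_t=y_{rr}+\frac3ry_r+\mu f_0'(h)y$ with $y(1,t)=\beta h(1,t)$. Since $\mu\ge c$ on $[0,t_0/2]$, we have $h\ge c$ for $t\ge t_0/4$. Comparison with the heat equation in the four-dimensional ball gives $y\ge c$ for $t\ge t_0/2$. Put $d(t)=b-h(0,t)$. Then
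\begin{equation}\label{d}
h(r,t)\le b-d(t)-cr^2,\qquad d'\ge c-C\mu\qquad(t\ge t_0/2).
\end{equation}
If $d\le-3\varepsilon$, integration over $B_{1/\sqrt a}$ gives $S\ge ca^2$, and so $d'>0$. Hence $d\ge-3\varepsilon$ at all times.

The remainder $U=u-h$ satisfies the Robin condition and
\[
U_t-\Delta U=V+F,\qquad V=\mu e^{a(u-b)},\qquad0\le F=\mu(f_0(u)-f_0(h))\le CU .
\]
Put $g=F-U_t$ and $\omega=\|g\|_2+1/a$. As in Moser (1971), the Cauchy--Schwarz inequality gives
\begin{equation}\label{moser}
2\pi U(r)^2\le\|U\|_*^2\,\big(\log(1/r)+1/\beta\big).
\end{equation}

\emph{Step 2: the power inside $B_{1/a}$.} Fix $t$ and let $n(r)=a\int_{B_r}V$. Since $-\Delta u=V+g-\Delta h$, for $r\le1/a$ we have
\begin{equation}\label{flux}
-2\pi a\,ru_r=n(r)+O(ar\omega).
\end{equation}
From $rn'=2\pi ar^2V$ we get $(rn')'=n'(2+aru_r)$. Integration gives
\begin{equation}\label{poh}
rn'=n\Big(2-\frac n{4\pi}+O(\omega)\Big),\qquad\text{and hence}\qquad n(1/a)\le8\pi+C\omega .
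\end{equation}
This is the Pohozaev identity for Liouville's equation, with an error term.

\emph{Step 3: the power outside $B_{1/a}$.} Call it $P_{\rm out}=\int_{|x|>1/a}V$. Fix $r\in[1/a,1]$ and a time interval $I_0$ of length at most $r^2/(64\log a)$. Let $t'$ be the first time in $I_0$, if any, with $u(r,t')\ge b-2\varepsilon$. Before $t'$ we have $V(r,t)\le Ca^{-2}$. After $t'$, \eqref{exit} gives
\[
u(t)\ge(1-4a^{-2})\Big(b-2\varepsilon+\int_{t'}^tV(r,s)\,ds\Big)\quad\text{on }B_{r/2}.
\]
Once the integral reaches $8\varepsilon$, we have $u\ge b+5\varepsilon$ on $B_{r/2}$. Then $S\ge a^2$ and $\pi r^2V(r,t)\le P\le\lambda a^{-2}$. Therefore
\[
\int_{I_0}r^2V(r,t)\,dt\le8r^2\varepsilon+C|I_0|a^{-2},
\]
and the first term is absent if $t'$ does not exist.

For any time interval $I$, let $\rho(I)$ be the supremum of the radii at which $u\ge b-2\varepsilon$ at some time in $I$, or $0$ if there are none. Summing over subintervals and over the radii $r=2^j/a$, we obtain
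\begin{equation}\label{out}
a\int_IP_{\rm out}\le C\big(|I|\log^3a+\rho(I)^2\log a\big),\qquad a\int_IP_{\rm out}\le C\varepsilon\ \text{ if }\rho(I)<1/a .
\end{equation}

\emph{Step 4: energy.} Let $\mathcal E=\frac a2\|U\|_*^2+P$. Since $P'=-\mu\int_Bf_0'(u)u_t-a\int_BVu_t$,
\[
\mathcal E'=-a\|U_t\|_2^2+a\int_BFU_t-\mu\int_Bf_0'(u)u_t-a\int_BVh_t .
\]
Young's inequality gives
\begin{equation}\label{energy}
\mathcal E'+\frac a2\|U_t\|_2^2\le Ca\|U\|_2^2+C\mu-a\int_BVh_t .
\end{equation}
By \eqref{poh}, the last term is at most $C(1+\omega+aP_{\rm out})$. So \eqref{out} and Gronwall's lemma yield
\begin{equation}\label{crude}
\sup\mathcal E+a\int_0^{T_a}\big(\|g\|_2^2+\|V\|_1\big)\,dt\le C\log^3a .
\end{equation}
In particular $\|U\|_1\le C\int\|V\|_1\,dt\le Ca^{-1}\log^3a$. Nash's inequality $\|U\|_2^2\le C\|U\|_1\|U\|_*$ and \eqref{moser} now give, for large $a$,
\begin{equation}\label{U}
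\|U\|_2\le a^{-0.7},\qquad U(r)\le a^{-0.4}\quad(r\ge1/a).
\end{equation}

\emph{Step 5: a time of small energy.} Write $\Sigma=\int_Be^{a(u-b)}$. Let $t_*$ be the first time at which
\begin{equation}\label{good}
\|g\|_2^2+\|V\|_1\le a^{-0.8}\quad\text{and}\quad\Sigma\ge a^{-1/2},
\end{equation}
or $T_a$ if there is no such time. By \eqref{crude}, the first inequality fails only on a set of measure $o(1)$. So $\Sigma\to0$ in measure on $[0,t_*]$, and $\mu-\lambda(\int_Bf_0(h))^{-2}\to0$ in $L^1(0,t_*)$. By Gronwall's lemma, $h-v\to0$ uniformly up to the time $\min(t_*,t_0+\delta)$, for any small fixed $\delta>0$. But $h\le b+3\varepsilon$, while $v(0,t)>b$ just after $t_0$. Hence $\limsup t_*\le t_0$. Since $u\to v$ before $t_0$, we conclude that $t_*\to t_0$ and $d(t_*)\to0$. Along any sequence with $t_*=T_a$, the lemma is proved. We may therefore assume that \eqref{good} holds at $t_*$.

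We claim that $\mathcal E(t_*)\to0$. Since $\|V\|_1=\lambda\Sigma/S^2$ and $S\le C+\Sigma$, \eqref{good} forces $\Sigma\to\infty$. So $P(t_*)\to0$. By \eqref{U} and \eqref{good},
\[
a\|U\|_*^2=a\int_BU(V+g)\le\big(u(0,t_*)-b+o(1)\big)\,n(1/a)+o(1).
\]
As $n(1/a)$ is bounded, it suffices to show that $u(0,t_*)\le b+o(1)$ along sequences with $n(1/a)\ge c$. On such a sequence $aP\ge c$, so $S\le Ca$. Let $r_1$ be the largest radius in $(0,1/a]$ with $n(r_1)\le6\pi$, and put $l=\log(1/(ar_1))$. On $(0,r_1)$, \eqref{poh} gives $n/r\le3n'$. Then \eqref{flux} gives $a(u(0)-u(r_1))\le C$. Using \eqref{flux} on $(r_1,1/a)$, and then $\pi r_1^2e^{a(u(r_1)-b)}\le S$, we get
\[
a\big(u(r_1)-u(1/a)\big)\ge3l-C,\qquad a\big(u(r_1)-b\big)\le2l+C\log a .
\]
Also $u(1/a)\ge h(1/a)=b-o(1)$. Hence $l=o(a)$ and $u(0,t_*)\le b+o(1)$. This proves the claim.

\emph{Step 6: the filament persists.} By \eqref{d}, we can fix $P_0>0$ so small that $P\le P_0$ implies $\Sigma\ge1$ and $d'\ge c$. Let $[t_*,t^*]\subset[t_*,T_a]$ be the largest interval on which $P\le P_0$. On it, \eqref{d} and \eqref{U} give
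\[
u(r,t)\le b-c(t-t_*)-cr^2+2a^{-0.4}\qquad(r\ge1/a).
\]
So $\rho^2\le Ca^{-0.4}$ on the whole interval, and $\rho<1/a$ after the time $t_*+Ca^{-0.4}$. By \eqref{out}, $a\int_{t_*}^{t^*}P_{\rm out}\to0$. Since $d'=-h_t(0,t)>0$, \eqref{poh} gives
\[
-a\int_{B_{1/a}}Vh_t\le8\pi d'+C\omega+Ca^{-1/4}.
\]
We integrate \eqref{energy}, using \eqref{crude}, \eqref{U} and $\mu\le CP$. Uniformly on $[t_*,t^*]$,
\begin{equation}\label{upper}
\frac a2\|U\|_*^2+P\le8\pi d+o(1)+C\int_{t_*}^tP .
\end{equation}

There is a matching lower bound. Since $\Sigma\ge1$ and $u\le b'$, the radii below $e^{-Ca}$ contribute at most $1/2$ to $\Sigma$. Hence $r^2e^{a(u(r)-b)}\ge c/a$ for some $r$. Put $z=u(r)-b+2\varepsilon$ and $\tilde d=d-2\varepsilon$. Then $az\ge2(\log(1/r)+1/\beta)$ and $U(r)\ge z+\tilde d$. If $\tilde d\ge0$, \eqref{moser} gives
\begin{equation}\label{lower}
\frac a2\|U\|_*^2\ge2\pi\frac{(z+\tilde d)^2}z=8\pi\tilde d+2\pi\frac{(z-\tilde d)^2}z .
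\end{equation}
So $\frac a2\|U\|_*^2\ge8\pi\tilde d$, whatever the sign of $\tilde d$. With \eqref{upper} and Gronwall's lemma, this gives $P\to0$ uniformly on $[t_*,t^*]$. Thus $t^*=T_a$ and $h-\bar v\to0$ uniformly. Since $\|U\|_1\to0$, the convergence in the lemma follows.

Finally, suppose that $T_a=T'$ along a sequence. At time $T'$ we have $\tilde d\to b-\bar v(0,T')>0$, and $z$ is bounded. So \eqref{upper} and \eqref{lower} force $z-\tilde d\to0$. Then $u(r,T')\to2b-\bar v(0,T')>b'$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}

Let $v_0$ be the solution for $f_0(s)=e^s$. By Sard's theorem, $v_0(0,\cdot)$ has a regular value $b_0>0$ that is first reached at a time $t_0<T$. Define $\bar v_0$ as in Lemma~\ref{lem:wall}. Since $\beta>0$, the strong maximum principle allows us to fix $\ell$ with $\bar v_0(0,T)<\ell<b_0$.

Suppose that the solution $v_k$ for a law $f_k$ first reaches a regular value $b_k>\ell$ at a time $t_k<T$, and that $\bar v_k(0,T)<\ell$. By continuous dependence, there is $\epsilon_k\in(0,1)$ with the following property: if a law differs from $f_k$ by at most $\epsilon_k$ on $[0,b_k-1]$, its solution exceeds $b_k-2$ before time $T$. Choose $T'\in(t_k,T)$ and $b'$ with
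\[
2b_k-\ell<b'<2b_k-\bar v_k(0,T').
\]
Put $f_{k+1}(s)=f_k(s)+e^{a_k(s-b_k)}$. For large $a_k$, Lemma~\ref{lem:wall} shows that $v_{k+1}$ reaches $b'$ before $T'$. Choose a regular value $b_{k+1}\in(2b_k-\ell,b')$, and let $t_{k+1}$ be the first time at which it is reached.

As $a_k\to\infty$ we have, uniformly in this choice, $t_k-o(1)\le t_{k+1}<T'$ and $\|v_{k+1}(t_{k+1})-\bar v_k(t_{k+1})\|_1\to0$. Since $T-t_{k+1}\ge T-T'$, the smoothing of the heat semigroup gives $\bar v_{k+1}(0,T)\to\bar v_k(0,T)$. Fix $a_k$ so large that $\bar v_{k+1}(0,T)<\ell$ and $e^{-a_k}\le2^{-k-1}\min_{j\le k}\epsilon_j$. This completes the induction.

We have $b_k-\ell\ge2^k(b_0-\ell)\to\infty$, so the series for $f$ converges locally uniformly in $\mathbb C$. Moreover $0\le f-f_k\le\epsilon_k$ on $[0,b_k-1]$. The solution for $f$ therefore exceeds $b_k-2$ before time $T$ for every $k$, and $T_{\max}\le T$. The case $\beta=0$ was treated in Section~2. \qed

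\section{Overheating by the optimal control}\label{sec:opt}

A Lipschitz conductivity cannot cause blow-up. Consider the truncations
\[
f_K(s)=e^s\quad(0\le s\le K),\qquad f_K(s)=e^K(1+s-K)\quad(s\ge K).
\]
Suitably extended to $s<0$, they belong to the class of Sidi Ammi and Torres (2012). If $m$ is small enough, Theorem~\ref{thm:weak} shows that the control $\beta\equiv m$ keeps $u\le\log(\lambda/m)+C_0$, for all large $K$ and all $T$. The minimizers of $J$ obey no such bound, because a collapsed core lowers the mean temperature.

\begin{theorem}\label{thm:opt}
Let $N\ge3$, $\Omega=B$, $u_0=0$, $0<m\le M=1$, and $\lambda\ge\lambda_0(N)$. For all $\Theta,\epsilon>0$ there are $K_0$ and $T_0$ with the following property. Let $f=f_K$ with $K\ge K_0$, and let $T\ge T_0$. If $\beta(x,t)\in U_M$ and $J(\beta)\le\inf_{U_M}J+1$, then
\[
\big|\{t\in(0,T):\|u(t)\|_\infty\le\Theta\}\big|\le\epsilon T .
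\]
\end{theorem}

\begin{proof}
Let $\theta_j$ and $S_j$ be the numbers of Section~\ref{sec:ball} for $e^s$, and put $p=\theta$. Choose $\lambda_0$ so that $p\ge p_0$ and $C_N(\log p)/p\le1$. Fix a large integer $k$ and put $\pi_k=\lambda/(L_1S_k)$. For $K\ge\theta_{k+1}$, the numbers with $j\le k+1$ are the same for $f_K$.

We first check that Lemma~\ref{lem:renew} holds for $f_K$ and $j\le k$ when $K$ is large. Put $r_K=\exp(-K/(N-\frac14))$. Suppose that \eqref{pick} holds at some $r\ge r_K$. Then $f_K(\alpha)\le Cr_K^{1/2-N}\le e^K$, so $\alpha\le K$. The proof is unchanged, since it uses \eqref{steep} only on $[\theta_j,\alpha]$.

Otherwise $\int_{B_{r_K}}f_K(u)\ge LS_j/4$. Since $f_K(s)\le e^K(1+s)$ and $e^Kr_K^N\to0$, we get $\int_{B_{r_K}}u\ge ce^{-K}$. Take $\tau=r_K^2$. At time $\tau$ the Dirichlet heat kernel is at least $cr_K^{-N}$ on $B_{r_K}\times B_{r_K}$. So $e^{\tau\Delta_D}u\ge ce^{-K}r_K^{-N}\ge2K$ on $B_{r_K}$. Apply Lemma~\ref{lem:lin} with $\kappa=e^K$ and $b=K-1$. Then $Q\ge c$ and $\kappa\tau\to\infty$. Hence the left side of \eqref{avg} tends to $0$ as $K\to\infty$, which is all that the proof needs. Consequently \eqref{cool} holds for $f_K$, and so does \eqref{small} for our fixed $k$.

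Now we build a competitor. Let $T_1$ be as in \eqref{cool} with $m$ replaced by $1$, and put $T_2=T_1+5$. Use the control $1$ on $[0,T_2]$ and the control $m$ afterwards. Then $\|u\|_1\le\eta\theta/4$ on $[T_1,T_2]$. The renewal times of level $0$ continue forever, with gaps at most $1$.

Suppose that $\|u\|_1\le\eta\theta$ on $[T_1,t']$, where $t'\ge T_2$. For $T_2\le s\le t'+3$, apply \eqref{small} at the two renewal times that enclose $s-4$. This gives $\int_s^{s+1}P\le6\pi_k$. By \eqref{mass},
\[
\|u(t)\|_1\le\tfrac38\eta\theta e^{-2m(t-T_2)}+C\pi_k/m\qquad(T_2\le t\le t'+3).
\]
For large $k$ the right side is at most $\eta\theta$. By induction the estimate holds for all $t\ge T_2$. Hence $\inf J\le\sigma m^2T+C(1+\pi_kT)$, where from now on $C$ is independent of $k$, $K$, $T$ and $\Theta$.

Every admissible control has $\int\!\!\int\beta^2\ge\sigma m^2T$. So the state of a control as in the theorem satisfies $\int_0^T\|u\|_1\,dt\le C(1+\pi_kT)$. By \eqref{mass}, it also satisfies $\|u(T)\|_1\le C$. At times when $\|u\|_\infty\le\Theta$, we have $\mu f_K(u)\ge\lambda(|B|e^\Theta)^{-2}$ throughout $B$. Integrating \eqref{test}, we find that these times have measure at most $Ce^{2\Theta}(1+\pi_kT)$. Since $\pi_k\to0$, it remains to choose $k$, and then $K_0$ and $T_0$, large enough.
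\end{proof}

\section{An explicit example}\label{sec:ex}

For $f(s)=e^s$ in the disc, overcooling has a finite effect that can be computed. The steady states are known (Hewitt, Lacey and Todd 2015):
\[
u(r)=u_b+2\log\frac{1+\alpha}{1+\alpha r^2},\qquad\beta u_b=\frac{4\alpha}{1+\alpha},\qquad\lambda=8\pi^2\alpha e^{u_b}.
\]
Suppose that $b=\log(\lambda/8\pi^2)>0$. As $\beta$ increases, $\alpha$ increases from $0$ to $e^b$, and $u(0)=b+\log((1+\alpha)^2/\alpha)$. The peak is lowest at $\beta=2/b$, where it equals $b+\log4$. Further cooling raises it, and its limit as $\beta\to\infty$ exceeds $2b$. The identity $u(0)=2b-u_b+2\log(1+1/\alpha)$ is the stationary form of the reflection in Lemma~\ref{lem:wall}.

Three questions remain open. The conductivity in Theorem~\ref{thm:disc} is constructed from $\lambda$, $\beta$ and $T$, and we do not know whether an explicit law such as $\exp(e^s)$ also causes blow-up in the disc. We have not found the least exponent allowed in Theorem~\ref{thm:ball}. Nor do we know whether, in Theorem~\ref{thm:crit}, the solution starting from zero is global for every $\lambda<\lambda^*(\beta)$.

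\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bebernes, J.W., and Lacey, A.A. (1997), Global existence and finite-time blow-up for a class of nonlocal parabolic problems, \emph{Adv. Differential Equations} 2, 927--953.
\item Chen, Y., and Ding, W.-Y. (1990), Blow-up and global existence for heat flows of harmonic maps, \emph{Invent. Math.} 99, 567--578.
\item Hewitt, I.J., Lacey, A.A., and Todd, R.I. (2015), A mathematical model for flash sintering, \emph{Math. Model. Nat. Phenom.} 10(6), 77--89.
\item Joseph, D.D., and Lundgren, T.S. (1973), Quasilinear Dirichlet problems driven by positive sources, \emph{Arch. Rational Mech. Anal.} 49, 241--269.
\item Kaplan, S. (1963), On the growth of solutions of quasi-linear parabolic equations, \emph{Comm. Pure Appl. Math.} 16, 305--330.
\item Kavallaris, N.I., Lacey, A.A., and Nikolopoulos, C.V. (2016), On the quenching of a nonlocal parabolic problem arising in electrostatic MEMS control, arXiv:1602.07888.
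\item Kavallaris, N.I., and Suzuki, T. (2016), On the dynamics of a non-local parabolic equation arising from the Gierer--Meinhardt system, arXiv:1605.04083.
\item Lacey, A.A. (1995), Thermal runaway in a non-local problem modelling Ohmic heating, Parts I and II, \emph{European J. Appl. Math.} 6, 127--144 and 201--224.
\item Liu, Q., Liang, F., and Li, Y. (2008), Asymptotic behavior of a nonlocal parabolic problem in Ohmic heating process, arXiv:0810.2521.
\item Lunardi, A. (1995), \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser.
\item Mignot, F., and Puel, J.-P. (1988), Solution radiale singuli\`ere de $-\Delta u=\lambda e^u$, \emph{C. R. Acad. Sci. Paris S\'er. I} 307, 379--382.
\item Miyasita, T. (2007), Non-local elliptic problem in higher dimension, \emph{Osaka J. Math.} 44, 159--172.
\item Moser, J. (1971), A sharp form of an inequality by N. Trudinger, \emph{Indiana Univ. Math. J.} 20, 1077--1092.
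\item Sidi Ammi, M.R., and Torres, D.F.M. (2012), Optimal control of nonlocal thermistor equations, \emph{Internat. J. Control} 85; arXiv:1206.2873.
\item Tzanetis, D.E. (2002), Blow-up of radially symmetric solutions of a non-local problem modelling Ohmic heating, \emph{Electron. J. Differential Equations} 2002(11), 1--26.
\item Wolansky, G. (2004), On the equation $u_t=\Delta u+M\exp u/\int\exp u\,dx$ in planar domains, \emph{Banach Center Publ.} 66.
\end{list}

\end{document}
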